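# Counting Backward Steps: A Short Proof of the Runtime of LRSAO on Jump

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bendahi, Fradin and Lerasle proved that Local Reinforcement-Based Selection of Auxiliary Objectives (LRSAO) optimizes the black-box $\mathrm{Jump}_\ell$ function in expected time $\Theta(n^2/\ell^2+n\log n)$. We give a short, self-contained proof under the same assumptions. Instead of dividing a run into phases and excursions, we count how often it steps from $k+1$ ones back to $k$ ones. For all but two values of $k$, this happens at most four times in every run. The time spent at the two exceptional positions is then bounded by the time spent at their neighbors. The same count gives the lower bound, and both bounds have explicit constants that do not depend on the learning parameters.

**Keywords:** Evolutionary Algorithms, Reinforcement Learning, EA+RL, Runtime Analysis

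## 1 Introduction

In the EA+RL method [3], a reinforcement learning agent decides which of several objectives an evolutionary algorithm uses to compare an offspring with its parent. The LRSAO algorithm of Bendahi, Fradin and Lerasle [2] penalizes an objective that gives both the same value, so the agent can abandon an objective that used to be helpful. Their main theorem states that LRSAO, with two auxiliary objectives, optimizes $\mathrm{Jump}_\ell$ in expected time $\Theta(n^2/\ell^2+n\log n)$.

The difficulty is that the number of ones in the current string is not a Markov chain, because its transitions depend on the evolving $Q$-table. The proof in [2] follows the agent through three phases and determines what it learns in each. It takes twelve lemmas and three intermediate theorems.

In this work, we show that there is no need to find out when the agent learns the right objective. The number of ones changes by at most one per iteration, so the run steps from $k$ to $k+1$ once more than it steps back. A few inequalities on the $Q$-table bound the number of backward steps deterministically, and linearity of expectation turns the number of forward steps into a runtime.

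## 2 Related Works

Antipov and Buzdalova [1] obtained the bound $O(n^2\log(n)/\ell)$ for EA+RL with restarts on $\mathrm{Jump}_\ell$. For LRSAO, the only earlier proof we know is that of [2]. The recent runtime analysis of reinforcement learning in [6] concerns a different algorithm and benchmark.

Several ingredients below come from [2], and we prove each of them again. They are the basic bounds on the $Q$-table (Lemmas 2–4, 8 and 12 there), the observation that two successive penalties eliminate an objective on the right plateau (Lemma 14), and the scenario behind the lower bound (Lemma 15). Bounding the number of visits to each position of the middle slope is also done in [2], where the idea is credited to [1].

Summing the time spent on each level is the principle of Wegener's fitness level method [7], refined with visit probabilities by Doerr and Kötzing [4]. Expressing the hitting time of a nearest-neighbor walk through its backward steps is classical; see for instance [5].

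Our contribution has three parts.

1. One count of backward steps covers the slope and both plateaus. It replaces the three phase estimates and the key plateau lemma of [2].
2. One pathwise inequality handles both local optima. It replaces the two excursion decompositions and their uses of Wald's theorem.
3. We place the point of no return at the bottom of the slope rather than at its top. The bounds on the $Q$-table then follow one after another, without the four-part simultaneous induction behind [2, Lemma 12].

## 3 Problem Statement

The setting is that of [2]. Let $n$ and $\ell$ be integers with $2\le \ell\le\lfloor (n-1)/2\rfloor-2$, so that $n\ge 2\ell+5\ge 9$, and put
$$m=n-\ell-1 .$$

### 3.1 The Auxiliary and Target Objectives

The *position* of $x\in\{0,1\}^n$ is its number of ones. The target $\mathrm{Jump}_\ell$ and the auxiliary objectives LeftBridge and RightBridge depend only on the position $k$. They are, respectively,
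$$
\mathtt J(k)=k\,\mathbf 1\{\ell+1\le k\le m\text{ or }k=n\},\qquad
\mathtt L(k)=k\,\mathbf 1\{k\le \ell+1\},\qquad
\mathtt R(k)=k\,\mathbf 1\{k\ge m\}.
$$
We call $[0..\ell]$ the *left plateau*, $[\ell+1..m]$ the *slope*, and $[m+1..n-1]$ the *right plateau*.

**Table 1.** *The sign of $f(k+1)-f(k)$.*

| $k$ | $0..\ell-1$ | $\ell$ | $\ell+1$ | $\ell+2..m-2$ | $m-1$ | $m$ | $m+1..n-2$ | $n-1$ |
|---|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| $\mathtt L$ | $+$ | $+$ | $-$ | $0$ | $0$ | $0$ | $0$ | $0$ |
| $\mathtt J$ | $0$ | $+$ | $+$ | $+$ | $+$ | $-$ | $0$ | $+$ |
| $\mathtt R$ | $0$ | $0$ | $0$ | $0$ | $+$ | $+$ | $+$ | $+$ |

Minus signs occur only at $\ell+1$ and $m$, which are strict local maxima of $\mathtt L$ and $\mathtt J$ respectively. We call these two positions *peaks*, and all other $k\in[0..n-1]$ *regular*.

### 3.2 The LRSAO Algorithm

The parameters are a learning rate $\alpha\in(0,1)$, a discount factor $\gamma\in(0,1)$ and a penalty $r>0$. We write $k_t$ for the position of the current string $x_t$. The agent's *state* is $s_t=\mathtt J(k_t)$, so the two plateaus share state $0$. The table $Q_t$ has a row for each state and a column for each objective, and we set $V_t(s)=\max_a Q_t[s,a]$.

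**Algorithm 1 (LRSAO [2]).** Start with $x_0=0^n$ and $Q_0=0$. For $t=0,1,\dots$, as long as $k_t<n$:

1. Flip a uniformly random bit of $x_t$ to obtain $x_{\rm new}$.
2. Independently, select $f_t$ uniformly among the objectives maximizing $Q_t[s_t,\cdot]$.
3. Let $\Delta=f_t(x_{\rm new})-f_t(x_t)$. Set $x_{t+1}=x_{\rm new}$ if $\Delta\ge0$, and $x_{t+1}=x_t$ otherwise.
4. Set the reward $r_{t+1}$ to $\Delta$ if $\Delta>0$, to $-r$ if $\Delta=0$, and to $0$ if $\Delta<0$.
5. Change only the selected entry, whose old value is $V_t(s_t)$, to
$$
Q_{t+1}[s_t,f_t]=(1-\alpha)V_t(s_t)+\alpha r_{t+1}+\alpha\gamma V_t(s_{t+1}).\tag{U}
$$

## 4 Notation and the Main Assumption

### 4.1 Notation

The runtime is $T=\inf\{t:k_t=n\}$, and $\tau=\inf\{t:k_t=m+1\}$ is the first time on the right plateau. Neither is assumed finite. All statements about $Q_t$ concern times $t<T$, since the last update has no effect on the run.

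An iteration is *penalized* if its reward is $-r$. For $k\in[0..n-1]$, we use the following counts over the whole run.

| Symbol | Meaning |
|---|---|
| $N_k$ | Number of iterations that start at position $k$, so that $T=\sum_k N_k$ |
| $U_k$ | Number of forward steps $k\to k+1$ |
| $D_k$ | Number of backward steps $k+1\to k$ |

Finally, $\mathcal H_n=\sum_{i=1}^n 1/i$ and $\beta=1-\alpha(1-\gamma)\in(0,1)$. When the state does not change, the right side of (U) equals $\beta V_t(s_t)+\alpha r_{t+1}$.

### 4.2 The Main Assumption

As in [2], we assume throughout that
$$
\Big(\frac1{\alpha(1-\gamma)}-1\Big)m<r<\frac1{\alpha\gamma}.\tag{H}
$$
With $M=m/(1-\gamma)$, these inequalities read $\beta M<\alpha r$ and $\alpha\gamma r<1$.

## 5 Runtime Analysis of LRSAO

### 5.1 Main Result

**Theorem 1 (Total Average Runtime).** *Under* (H),
$$
n\mathcal H_n+\frac{n^2}{14\,\ell(\ell+1)}\;\le\;\mathbb E(T)\;\le\;5n\mathcal H_n+\frac{10\,n^2}{\ell(\ell+1)}+40 .
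$$
*In particular, $\mathbb E(T)=\Theta(n^2/\ell^2+n\log n)$, uniformly in $\ell$, $\alpha$, $\gamma$ and $r$.*

Subsections 5.2 and 5.3 are deterministic and show that $D_k\le4$ for every regular $k$. Subsection 5.4 relates $N_k$ to $U_k$ and derives both bounds.

### 5.2 Some Properties of the $Q$-Table

**Lemma 2 (Signs).**

1. *Each row has at most one positive entry. Hence the two unselected entries of the current row are nonpositive.*
2. *A penalized iteration leaves the updated entry negative.*

*Proof.* (1) If a row has at most one positive entry and a maximal entry is selected, the other two are nonpositive. They do not change, so the claim follows by induction.

(2) Before the last iteration, a positive reward is $1$, $\ell+1$ or $m$. Since $\beta M+\alpha m=M$, induction on (U) shows that all entries are at most $M$. A penalized entry therefore becomes at most $\beta M-\alpha r<0$. ∎

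We call the entries $[s,\mathtt J]$ with $s$ on the slope *safe* at all times, and the entry $[0,\mathtt L]$ *safe* at times $t\le\tau$.

**Lemma 3 (Safe Entries).** *A safe entry is nonnegative. After receiving a positive reward, it remains positive, and hence the unique maximum of its row, for as long as it is safe.*

*Proof.* We use induction on $t$. Suppose that iteration $t$ updates an entry that is safe at time $t+1$. Either it uses $\mathtt J$ on the slope, and so stays on the slope, or $t<\tau$ and it uses $\mathtt L$ on the left plateau. In both cases $r_{t+1}\ge0$ by Table 1, and row $s_{t+1}$ has a safe entry, so $V_t(s_{t+1})\ge0$. Thus (U) gives
$$Q_{t+1}[s_t,f_t]\ge(1-\alpha)Q_t[s_t,f_t]+\alpha r_{t+1},$$
which proves both sign claims. Uniqueness follows from Lemma 2(1). ∎

An entry changes only when it is selected, so Lemmas 2(2) and 3 give the following rule.

> **(S)** A penalized entry is not selected again as long as its row has a safe entry.

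**Lemma 4 (No Return).** *From time $\tau$ on, the run does not visit the left plateau.*

*Proof.* Before time $\tau$, a step $\ell+1\to\ell+2$ is made, either by $\mathtt J$ with a positive reward or by $\mathtt R$ with a penalty. By Lemma 3 in the first case and (S) in the second, $\mathtt R$ is never again selected in state $\ell+1$. But only $\mathtt R$ accepts the step $\ell+1\to\ell$. ∎

**Lemma 5 (Bounds for RightBridge).** *At all times, $Q_t[0,\mathtt R]\ge-\alpha r$ and $Q_t[m,\mathtt R]\ge0$.*

*Proof.* Both entries start at $0$. Suppose that iteration $t$ updates $[0,\mathtt R]$. If $t<\tau$, both values of $V_t$ in (U) are nonnegative by Lemma 3, so the new entry is at least $-\alpha r$. If $t\ge\tau$, the run is on the right plateau by Lemma 4. There $\mathtt R$ earns a nonnegative reward and stays in state $0$, unless it ends the run. By induction, the new entry is at least $\beta Q_t[0,\mathtt R]\ge-\alpha r$.

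Now suppose that iteration $t$ updates $[m,\mathtt R]$, and recall that $V_t(m)\ge0$. If the offspring is rejected, the new entry is $\beta V_t(m)\ge0$. Otherwise the reward is $1$ and the next state is $0$, so the new entry is at least $\alpha+\alpha\gamma V_t(0)\ge\alpha(1-\alpha\gamma r)>0$. ∎

**Lemma 6 (The Trap).** *After $\mathtt J$ makes a step $m+1\to m$, the next iteration in state $0$ starts at position $m+1$ and selects $\mathtt J$ again.*

*Proof.* If the step is made in iteration $t$, then $r_{t+1}=m$ and $V_t(m)\ge0$. Hence
$$Q_{t+1}[0,\mathtt J]>(1-\alpha)V_t(0)\ge\min\{0,V_t(0)\}.$$
By Lemma 2(1), the other two entries of row $0$ are at most $\min\{0,V_t(0)\}$. This row does not change until the run reenters state $0$, which by Lemma 4 can only happen at position $m+1$. ∎

### 5.3 Key Lemma for the Backward Steps

**Lemma 7 (Few Backward Steps).** *In every run, $D_k\le4$ for every regular $k$.*

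*Proof.* By Table 1, at most two objectives accept the step $k+1\to k$, and the step is always penalized. It suffices to show that each objective $a$ makes it at most twice.

If $k<m$, then whenever the run is at position $k+1$, the current row has a safe entry (on the left plateau, this uses Lemma 4). By (S), $a$ makes the step at most once.

If $k>m$, suppose that $a$ makes the step for the second time in iteration $t$. Then $a\in\{\mathtt L,\mathtt J\}$, $k_t\ge m+2$ and $s_t=s_{t+1}=0$. Let $u<t$ be the latest iteration that updated $[0,a]$. Since $a$ has made the step before, $u\ge\tau$. So iteration $u$ started on the right plateau, by Lemma 4, and it did not reach $n$.

By Table 1, iteration $u$ was either penalized or a step $m+1\to m$ made by $\mathtt J$. In the latter case, Lemma 6 gives an update of $[0,\mathtt J]$ from position $m+1$ strictly between $u$ and $t$, contrary to the choice of $u$. So iteration $u$ was penalized, and $V_t(0)=Q_t[0,a]<0$ by Lemma 2(2). Therefore
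$$Q_{t+1}[0,a]=\beta V_t(0)-\alpha r<-\alpha r .$$
By Lemma 5, this entry stays below $[0,\mathtt R]$ and is never selected again. ∎

### 5.4 From Steps to Runtime

The steps $k\to k+1$ and $k+1\to k$ alternate, starting with a forward one. Hence
$$
U_k\le 1+D_k,\quad\text{with equality if }T<\infty.\tag{A}
$$

**Lemma 8 (Time at a Position).** *For every $k\in[0..n-1]$, with expectations in $[0,\infty]$,*
$$
\frac n{n-k}\,\mathbb E(U_k)\le\mathbb E(N_k)\le\frac{2n}{n-k}\,\mathbb E(U_k).
$$
*The first inequality is an equality if $k$ is regular.*

*Proof.* At a regular position, all objectives accept a forward step. At a peak exactly one refuses it, namely $\mathtt L$ at $\ell+1$ and $\mathtt J$ at $m$. This objective rejects every offspring there, so its entry is only ever multiplied by $\beta$ and remains $0$. Since $Q_t[\ell+1,\mathtt J]\ge0$ and $Q_t[m,\mathtt R]\ge0$ by Lemmas 3 and 5, it is selected with probability at most $1/2$.

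Thus, given any history with $k_t=k$, the probability of a forward step lies between $\frac{n-k}{2n}$ and $\frac{n-k}{n}$, and equals the latter if $k$ is regular. The claim follows by comparing, term by term,
$$
\mathbb E(U_k)=\sum_{t\ge0}\mathbb P(t<T,\ k_t=k,\ k_{t+1}=k+1)
\quad\text{and}\quad
\mathbb E(N_k)=\sum_{t\ge0}\mathbb P(t<T,\ k_t=k).\qquad∎
$$

*Proof of Theorem 1.* **Upper bound.** For regular $k$, (A) and Lemmas 7 and 8 give $\mathbb E(N_k)\le 5n/(n-k)$. These terms sum to at most $5n\mathcal H_n$.

If $k$ is a peak, then $k+1$ is regular. Every step $k\to k+1$ is followed by an iteration at $k+1$, so $U_k\le N_{k+1}$. Hence
$$
\mathbb E(N_k)\le\frac{2n}{n-k}\,\mathbb E(N_{k+1})\le\frac{10\,n^2}{(n-k)(n-k-1)}.
$$
For $k=m$ this equals $10n^2/(\ell(\ell+1))$. For $k=\ell+1$ it is at most $40$, because $n-\ell-2\ge n/2$. Summing over $k$ proves the upper bound. In particular, $T<\infty$ almost surely.

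**Lower bound.** By Lemma 8 and the equality in (A),
$$
\mathbb E(T)\ge\sum_{k=0}^{n-1}\frac n{n-k}\big(1+\mathbb E(D_k)\big)\ge n\mathcal H_n+\frac n{\ell+1}\,\mathbb E(D_m).\tag{B}
$$
Let $E$ be the event that iteration $0$ makes the step $0\to1$ with $\mathtt R$ and iteration $1$ makes the step $1\to2$ with $\mathtt L$. Then
$$\mathbb P(E)=\frac13\cdot\frac12\cdot\frac{n-1}n\ge\frac17 .$$
On $E$, the entries of $\mathtt L,\mathtt J,\mathtt R$ in row $0$ at time $2$ are $\alpha,0,-\alpha r$. By Lemma 3, only $\mathtt L$ is selected in state $0$ from then up to and including iteration $\tau$. If iteration $\tau$ steps back to $m$, it is penalized, which leaves $Q_{\tau+1}[0,\mathtt J]=0$ as the unique maximum of row $0$. Then $\mathtt J$ is selected at the next visit to $m+1$ (Lemma 4), and again after each further step back (Lemma 6).

So on $E$, until $m+2$ is reached, every iteration at $m+1$ uses $\mathtt L$ or $\mathtt J$, and both accept every offspring there. Given the past, each such iteration steps back with probability $(m+1)/n=1-\ell/n$. Since $T<\infty$, each step back is followed by another visit to $m+1$. Hence $\mathbb P(D_m\ge j\mid E)\ge(1-\ell/n)^j$ for all $j\ge1$, and
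$$
\mathbb E(D_m)\ge\frac17\sum_{j\ge1}\Big(1-\frac\ell n\Big)^j=\frac{n-\ell}{7\ell}\ge\frac n{14\,\ell}.
$$
Inserting this in (B) completes the proof. ∎

## 6 Conclusion and Future Work

Counting steps between neighboring positions recovers the main theorem of [2] for its whole range of parameters and explains its two terms. The regular positions cost $\Theta(n\log n)$ in total, as they would for random local search on OneMax. The term $n^2/\ell^2$ comes from the single position $n-\ell-1$. On average, the run steps forward from there $\Theta(n/\ell)$ times and spends $\Theta(n/\ell)$ iterations there per step.

The conversion from steps to runtime needs only one-bit mutation and a constant probability of selecting an objective that accepts a forward step. It may therefore help with the benchmarks with more plateaus proposed in [2], where the main task would be to find analogues of Lemmas 5 and 7.
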